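# The cubic cost of a limit model for discounted continuous-time Markov decision processes with constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large the limit of a sequence of constrained discounted Markov decision models must be when no limit model is given in advance and the transition rates may diverge. State and action sets are finite, and a limit model must reproduce the limiting set of occupation measures exactly through a linear map. Our main result is a lower bound. There are communicating $N$-state models, with at most two actions per state and two successors per action, such that when their rates are sped up, every limit model has $N^{3-o(1)}$ state–action pairs. The exponent is sharp: every sequence of $N$-state models on a common set of $m$ pairs and transitions has a subsequence with a limit model of $O(N^2m)$ pairs. It follows that the worst-case size of an exact, cost-linear reduction of an average-cost model to a discounted one is $m^{3-o(1)}$.

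*Keywords:* Constrained continuous-time Markov decision processes; Convergence of models; Occupation measure; Singular perturbation; Lower bound

## 1. Introduction

Convergence theorems for constrained Markov decision processes (MDP) compare a sequence of models $\{\mathcal M_n\}$ with a prescribed model $\mathcal M_\infty$. Guo and Zhang (2014) prove such a theorem in continuous time by means of occupation measures, under a bound on the rate at each state that is uniform in $n$. Without that bound the sets of occupation measures may still converge, although the rates do not. Some finite model always represents the limit, since we may use one state and one action for each vertex of the limiting polytope. That model can be exponentially large. How large does a limit model have to be?

Two lines of work come close to this question. The first is singular perturbation theory. Bielecki and Filar (1991) aggregate a model that decomposes into irreducible classes, and Altman and Gaitsgory (1993) study constrained problems. For more general perturbations, Altman, Avrachenkov, and Filar (1999) and Avrachenkov, Filar, Gaitsgory, and Stillman (2016) obtain asymptotic or limiting linear programs. These programs need not be those of a discounted model.

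The second is the reduction of average costs to discounted costs, which corresponds to the sequence $q_n=nq$. Ross (1968), Akian and Gaubert (2013), and Feinberg and Huang (2019) give reductions that add at most one state. They assume that some state is recurrent under every stationary policy. To our knowledge, no superlinear lower bound is known for reductions without this assumption.

We show that the worst-case answer is cubic. The lower bound has three features:

1. The competing model may have arbitrary states, rates and cycles, and its costs may be signed combinations of the original costs.
2. The hard sequence has a single fast time scale.
3. Its limit is described by a linear program with $O(N)$ variables and constraints, so the obstruction is specific to discounted models.

A matching construction shows that further time scales do not increase the exponent.

The lower bound starts from a cut-and-paste argument of the kind used for monotone circuits by Jerrum and Snir (1982). A maximum principle and an encoding argument then handle cycles and real weights. The construction uses the Hoffman–Veinott and Akian–Gaubert transformations (Veinott, 1969; Feinberg and Huang, 2019), a hierarchy of clusters in the spirit of Freidlin and Wentzell (1984), and step counters as in the Bellman–Ford recursion.

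Section 2 describes the models and Section 3 states the results. Section 4 gives an application and the hard example. Section 5 contains preliminaries, Section 6 the proofs, and Section 7 a conclusion.

## 2. The models

A *finite model* $\mathcal M$ consists of a finite state space $S$, finite nonempty action sets $A(i)$, conservative rates $q(j|i,a)$, an initial distribution $\gamma$, and a discount rate $\alpha>0$. Let $K$ be the set of state–action pairs, and write $i(e)$ for the state of $e\in K$. The normalized occupation measures of all policies form the polytope

$$\mathcal D(\mathcal M)=\Big\{\eta\in\mathbb R_+^K:\ \alpha\sum_a\eta(j,a)=\alpha\gamma(j)+\sum_e\eta(e)q(j|e)\ \text{ for all } j\Big\}.\tag{2.1}$$

It is the convex hull of the occupation measures of deterministic stationary policies (Puterman, 1994; Guo and Piunovskiy, 2011). Given costs $c^0,\dots,c^p$ and levels $d^1,\dots,d^p$, the constrained problem is to minimize $\langle c^0,\eta\rangle$ over $\mathcal D(\mathcal M)$ subject to $\langle c^l,\eta\rangle\le d^l$ for $1\le l\le p$.

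A vector $\eta\in\mathbb R^K$ is *invariant* if $\sum_e\eta(e)q(j|e)=0$ for all $j$. A model is *communicating* if each state can be reached from each other state under some policy.

We consider sequences $\{\mathcal M_n\}$ with common $S$ and $K$, and with arbitrary $q_n,\gamma_n,\alpha_n$. A *transition* is a couple $(e,j)$ with $j\ne i(e)$ and $q_n(j|e)>0$ for some $n$. Put $N=|S|$. The *size* $m$ is the number of pairs plus the number of transitions.

**Definition 2.1.** A finite model $\mathcal M_\infty$ is a *limit model* of $\{\mathcal M_n\}$ if, for some linear map $\Lambda$, we have $\mathcal D(\mathcal M_n)\to\Lambda\mathcal D(\mathcal M_\infty)$ in the Hausdorff metric.

**Remark 2.2.** Give $\mathcal M_\infty$ the costs $\Lambda^{\mathsf T}c^l$, and suppose that it has a strictly feasible policy. Then the constrained optimal values of $\mathcal M_n$ converge to that of $\mathcal M_\infty$. Indeed, accumulation points of feasible measures are feasible, and every strictly feasible point is a limit of feasible measures. By convexity, strictly feasible points are dense among feasible points.

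## 3. Main results

**Theorem 3.1.** *Let $\varepsilon>0$. For every sufficiently large $N$ there is a communicating model with at most $N$ states, at most two actions per state, and at most two successors per action, which has the following properties. Let $\mathcal M_n$ have rates $nq$, discount rate $1$, and any fixed initial distribution.*

*(a) The sets $\mathcal D(\mathcal M_n)$ converge, and every limit model has at least $N^{3-\varepsilon}$ state–action pairs.*

*(b) There are $p\le 2N$ constraint costs with the following property. Every finite model with $p$ constraints whose set of feasible levels is the limit of those of $\mathcal M_n$ has at least $N^{3-\varepsilon}$ pairs.*

Part (b) assumes no relation between the costs of the two models.

**Theorem 3.2.** *Every sequence of finite models with $N$ states and size $m$ has a subsequence that admits a limit model with at most $96N^2m$ pairs and with $\Lambda\ge0$. If $\mathcal D(\mathcal M_n)$ converges, this is a limit model of the whole sequence.*

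The models in Theorem 3.1 have size at most $6N$. Hence the two theorems give the following.

**Corollary 3.3.** *Among sequences of size at most $m$ for which $\mathcal D(\mathcal M_n)$ converges, the worst-case number of pairs in a smallest limit model is $m^{3-o(1)}$.*

## 4. An application and an example

Fix finite rates $q$ and an initial distribution $\gamma$. Let $g(c)$ be the optimal long-run average cost for the cost function $c$. An *exact reduction* is a finite discounted model, together with a linear map $c\mapsto c'$, such that the optimal normalized discounted cost for $c'$ equals $g(c)$ for every $c$.

**Corollary 4.1.** *Every finite model has an exact reduction with at most $96N^2m$ pairs. For the models of Theorem 3.1, every exact reduction has at least $N^{3-\varepsilon}$ pairs.*

**Proof.** Rates $nq$ with discount rate $1$ give the same polytope as rates $q$ with discount rate $1/n$. By uniformization and the vanishing discount theorem (Blackwell, 1962), the minimum of $\langle c,\cdot\rangle$ over this polytope tends to $g(c)$. Convex subsets of a simplex converge if and only if their support functions do. Thus exact reductions are precisely limit models, with $c'=\Lambda^{\mathsf T}c$. ∎

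**Example 4.2.** Fix $\nu\ge2$, a power of two $W\ge18\nu$, and an alphabet $\Sigma$ of size $\Delta$. For $w,w'\in\{1,\dots,W\}$, $0\le j<\nu$ and $u\in\Sigma^\nu$, there are *junction states* $(w,u)$ and *track states* $(w,w',j,u)$.

- State $(w,u)$ has one action. It jumps to $(w,w',0,u)$ at rate $1/W$ for each $w'$.
- At $(w,w',j,u)$, action $a\in\Sigma$ jumps at rate $1$ to $(w,w',j+1,u_2\cdots u_\nu a)$. Here $(w,w',\nu,u')$ means $(w',u')$.

Thus chance chooses the next lane, and the controller then spells any new word. The model is communicating. Let $\mathcal D^*$ be its polytope of invariant probability measures on pairs.

**Proposition 4.3.** *Fix $\nu$ and $W$, and let $\Delta$ be sufficiently large. If $\mathcal M'$ is a finite model and $\Lambda\mathcal D(\mathcal M')=\mathcal D^*$ for a linear map $\Lambda$, then $\mathcal M'$ has more than $\Delta^{3\nu-3}$ pairs.*

## 5. Technical preliminaries

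### 5.1. Networks

A *network* has finitely many nodes, including a start $s_0$, and finitely many *rules*. A rule $r$ belongs to a node $s(r)$. It has an output $y_r\in\mathbb R^K$ and feeds each node $s$ with a weight $p_r(s)\ge0$. A node may have no rule.

A *flow with source* $\beta\ge0$ is a vector $z\ge0$ such that

$$\sum_{r:\,s(r)=s}z_r=\beta\,\mathbf 1\{s=s_0\}+\sum_rz_rp_r(s)\quad\text{for all }s.\tag{5.1}$$

The left side is the *throughput* of $s$. The output of the flow is $y(z)=\sum_r z_ry_r$. The network is *bounded* if its only flow with source $0$ is $z=0$.

The next two lemmas are the Akian–Gaubert and Hoffman–Veinott transformations in this notation.

**Lemma 5.1.** *Let $\mathcal N$ be bounded, with all $y_r\ge0$ and with a nonzero flow. Let $\tau\in\mathbb R_+^K$. There is a function $\mu$ on the nodes with $\mu(s_0)>0$ and*

$$\kappa_r:=\mu(s(r))-\sum_sp_r(s)\mu(s)-\langle\tau,y_r\rangle>0\quad\text{for all }r.$$

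*Form $\mathcal N^\tau$ by adding a new start $o$, with one rule that feeds $s_0$ with weight $1/\mu(s_0)$, and by letting each old rule $r$ feed $o$ with weight $\kappa_r$. Then the flows of $\mathcal N^\tau$ with source $\beta'$ correspond, by restriction, to the flows $z$ of $\mathcal N$ with $\langle\tau,y(z)\rangle=\beta'$.*

**Proof.** Boundedness and Gordan's theorem give $\mu$ with $\mu(s(r))>\sum_s p_r(s)\mu(s)$ for all $r$. Scaling $\mu$ makes every $\kappa_r$ positive. Multiplying (5.1) by $\mu(s)$ and summing gives

$$\beta\mu(s_0)=\sum_rz_r\kappa_r+\langle\tau,y(z)\rangle .$$

Hence $\mu(s_0)>0$. The balance equation at $o$ reads $\beta\mu(s_0)=\beta'+\sum_r z_r\kappa_r$, which proves the last assertion. ∎

**Lemma 5.2.** *(a) Let $\mathcal M$ be a finite model and $\Lambda$ a linear map. Then $\Lambda\mathcal D(\mathcal M)$ is the set of outputs of the flows with source $1$ in a network with one more rule than $\mathcal M$ has pairs. In this network every node has a rule, and $\sum_sp_r(s)<1$ for all $r$.*

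*(b) Let a bounded network have all $y_r\ge0$ and a flow with source $1$. The outputs of such flows form a set $\Lambda\mathcal D(\mathcal M)$, where $\Lambda\ge0$ and $\mathcal M$ has at most as many pairs as the network has rules.*

**Proof.** (a) Take states as nodes and pairs as rules. For a pair $r$ with total rate $q_r$, put $p_r(s)=q(s|r)/(\alpha+q_r)$ for $s\ne s(r)$, and $y_r=2\alpha\Lambda\delta_r/(\alpha+q_r)$. Add a start whose single rule has weights $\gamma/2$ and no output. The substitution $z_r=\eta(r)(\alpha+q_r)/(2\alpha)$ turns (2.1) into (5.1).

(b) Delete the rules that no flow uses, and then the nodes without rules. Take $\mu$ from Lemma 5.1 with $\tau=0$.

We first show that $\mu>0$. Choose a flow that is positive on all rules. Let $\zeta>0$ be its vector of throughputs, and let $\bar P$ be the matrix of weights averaged at each node according to this flow. The vectors $\zeta\bar P^n$ decrease. Their limit defines a flow with source $0$, so it vanishes, and $\bar P^n\to0$. Therefore $\mu>\bar P\mu\ge\bar P^n\mu\to0$.

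Now take nodes as states and rules as actions. Put $\gamma=\delta_{s_0}$ and $q(s|r)=\alpha p_r(s)\mu(s)/\kappa_r$ for $s\ne s(r)$. The substitution $\eta(r)=z_r\kappa_r/\mu(s_0)$ turns (5.1), with source $1$, into (2.1). ∎

### 5.2. The limiting polytope

Let $\{\mathcal M_n\}$ be as in Theorem 3.2. Add a state $\partial$ with a single pair, also denoted by $\partial$. Every old pair jumps to $\partial$ at rate $\alpha_n$, and $\partial$ jumps to $j$ at rate $\alpha_n\gamma_n(j)$. Then $\mathcal D(\mathcal M_n)$ is the set of nonnegative invariant vectors with $\eta(\partial)=1$. The enlarged size is at most $4m$.

For each $e\in K$ choose a point of $\mathcal D(\mathcal M_n)$ that maximizes $\eta(e)$, and let $\bar\eta_n$ be the average of these points. Then $\eta\le|K|\bar\eta_n$ throughout $\mathcal D(\mathcal M_n)$. The *flux* of a transition $(e,j)$ is its rate times $\bar\eta_n(e)$.

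Pass to a subsequence along which $\bar\eta_n\to\bar\eta$ and the supports of $\bar\eta_n$ and of the flux are constant. Require also that all ratios of positive fluxes converge in $[0,\infty]$. Discard the pairs and transitions outside these supports, and the states left without pairs. The remaining $N'$ states are connected through $\partial$.

Group the transitions into classes of comparable flux, and insert the classes in decreasing order of magnitude. A *cluster* is a connected component, with directions ignored, that appears during this process. Singletons are clusters. Every other cluster $U$ is formed when some class merges its *children* $U_1,\dots,U_h$.

For $k\ne l$ put $\Phi_{kl}(x)=\sum f_{e,j}x_e$, where the sum runs over the transitions $(e,j)$ of that class from $U_k$ to $U_l$. Here $f_{e,j}\in(0,\infty)$ is the limiting ratio of the flux of $(e,j)$ to a fixed flux in the class. The equations of $U$ are

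$$\sum_l\Phi_{kl}(x)=\sum_l\Phi_{lk}(x),\qquad 1\le k\le h.\tag{5.2}$$

Let $C_U$ be the cone of nonnegative vectors on the pairs of $U$ that satisfy the equations of $U$ and of all its subclusters. Let $C$ be the cone of the largest cluster.

**Lemma 5.3.** *The all-ones vector $\mathbf 1$ belongs to $C$, and $x_\partial>0$ on $C\setminus\{0\}$. Along the subsequence,*

$$\mathcal D(\mathcal M_n)\to\{(\bar\eta(e)x_e)_{e\in K}:x\in C,\ x_\partial=1\},$$

*where discarded coordinates are zero.*

**Proof.** Let $L_n$ be the space of $x$ for which $x\bar\eta_n$ is invariant. Let $L$ be the solution space of all the equations (5.2).

Sum the invariance equations over a child $U_k$ and divide by the reference flux. No transition of larger order enters or leaves $U_k$, so in the limit we obtain (5.2). Thus every subsequential limit of $L_n$ lies in $L$. In particular $\mathbf 1\in L$.

Suppose that $x\in L$ depends only on the state. The weights $\Phi_{kl}(\mathbf 1)$ form a connected balanced digraph, which is therefore strongly connected. By uniqueness of its invariant vector and induction on clusters, $x$ is constant. Hence $\operatorname{codim}L\ge N'-1\ge\operatorname{codim}L_n$, and so $L_n\to L$.

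The sets $X_n=\{x\in L_n:x\ge0,\ x_\partial=1\}$ are uniformly bounded. Let $X$ be the corresponding set for $L$. Accumulation points of $X_n$ lie in $X$. Every strictly positive point of $X$ is a limit of points of $X_n$, and such points are dense in $X$ because $\mathbf 1\in X$. So $X_n\to X$ and $X$ is bounded. Boundedness of $X$ gives $x_\partial>0$ on $C\setminus\{0\}$. ∎

## 6. Proofs of the main results

### 6.1. Proof of Proposition 4.3

Suppose that $\mathcal M'$ has at most $\Delta^{3\nu-3}$ pairs. We exhibit many vertices of $\mathcal D^*$ and then show that each has an impossibly short description. Implied constants depend only on $\nu$ and $W$.

**Step 1. Each node has a fixed imbalance.** Take the network of Lemma 5.2(a), and delete the nodes that cannot be reached from $s_0$. A *selection* $\sigma$ picks one rule at each node. Its output vectors are defined by

$$Y^\sigma_s=y_{\sigma(s)}+\sum_{s'}p_{\sigma(s)}(s')Y^\sigma_{s'}.\tag{6.1}$$

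The set $\mathcal D^*$ is the convex hull of the vectors $Y^\sigma_{s_0}$.

We may assume that all $y_r\ge0$, by the usual potential transformation. Let $\underline Y_s$ be the coordinatewise minimum of $Y^\sigma_s$ over $\sigma$. Replace $y_r$ by $y_r+\sum_sp_r(s)\underline Y_s-\underline Y_{s(r)}$. This vector is nonnegative by the optimality equation, and $Y_s^\sigma$ changes to $Y^\sigma_s-\underline Y_s$. Moreover $\underline Y_{s_0}=0$, since always spelling one letter, or always spelling another, gives two invariant measures with disjoint supports.

The *imbalance* of $y\in\mathbb R^K$ is the function $i\mapsto-\sum_ey(e)q(i|e)$ on the states of Example 4.2. We claim that the imbalance $b_s$ of $Y_s^\sigma$ does not depend on $\sigma$. Use rules that follow a fixed simple path from $s_0$ to $s$. Switch to a fixed selection on leaving the path, and to $\sigma$ on completing it. The output is $y+\omega Y^\sigma_s$, where $y$ and $\omega>0$ do not depend on $\sigma$. It lies in $\mathcal D^*$ and so has zero imbalance. The claim follows.

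Let $Z_s$ be the support of $b_s$. For a rule $r$, let $Z_r$ be the union of $Z_{s(r)}$, the sets $Z_s$ with $p_r(s)>0$, and the set $\{i(e):y_r(e)>0\}$.

**Step 2. Many long recurrent classes.** Put $\ell=\Delta^{\nu-1}$. We define a template $\mathcal T$ with *rounds* $t\in\mathbb Z/\ell$. Round $t$ contains $W$ junctions $(t,w')$. For each $w,w'$ it also contains a track of $\nu$ positions leading from $(t-1,w)$ to $(t,w')$. The *ends* of a track position are these two junctions. A junction is its own end.

A *labelling* assigns a word in $\Sigma^\nu$ to each junction. It maps $\mathcal T$ into the state space, with each track spelling the word at its final junction. The image of a position is determined by $\nu$ letters of the words at its ends. Under a uniformly random labelling, it is uniform among the $\Delta^\nu$ states of its type.

Put $B=6\nu(1+2W\nu)$. Call a rule *small* if $|Z_r|\le B$. Call a state *crowded* if it belongs to $Z_r$ for more than $\Delta^{2\nu-2}$ small rules. There are $O(\Delta^{\nu-1})$ crowded states. A labelling is *good* if the following hold:

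- (G1) The map from $\mathcal T$ is injective.
- (G2) Its image contains no crowded state.
- (G3) Whenever $Z_r$ lies in the image, some set of at most $6\nu$ junctions contains an end of every position mapped into $Z_r$.

Each junction is an end of $1+2W\nu$ positions, so the rules in (G3) are small.

We claim that, for large $\Delta$,

$$\text{a fraction at least }2^{-\ell}\text{ of all labellings are good.}\tag{6.2}$$

For each rule fix $Z'_r\subseteq Z_r$ of size $\min(|Z_r|,B+1)$. Consider three kinds of bad event.

1. Two given positions of the same type have the same image. They use disjoint letters, so the probability is $\Delta^{-\nu}$.
2. A given position has a crowded image. The probability is $O(1/\Delta)$.
3. For a given rule $r$, given $3\nu$ positions with pairwise disjoint ends all map into $Z'_r$. The sum of all these probabilities is $O(\Delta^{3\nu-3}(\ell/\Delta^\nu)^{3\nu})=O(\Delta^{-3})$.

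Each event depends on $O(1)$ words. The events depending on a given word have total probability $O(1/\Delta)$. Apply the Lovász local lemma (Alon and Spencer, 2008, Lemma 5.1.1), giving each event a weight equal to twice its probability. With probability at least $e^{-O(\ell/\Delta)}\ge2^{-\ell}$, no bad event occurs.

In that case (G1) and (G2) hold. Suppose that $Z_r$ lies in the image. Take a maximal family of positions that map into $Z'_r$ and have pairwise disjoint ends. It has fewer than $3\nu$ members, and every position mapped into $Z'_r$ shares an end with one of them. Hence $|Z'_r|\le B$, so $Z'_r=Z_r$ and (G3) holds. This proves (6.2).

**Step 3. One position is remembered far away.** Fix a good labelling and identify $\mathcal T$ with its image. Spelling the prescribed words makes $\mathcal T$ a recurrent class. Its invariant weights $\xi$ are $1/W$ at junctions and $1/W^2$ on tracks.

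After normalization, $\xi$ is the only point of $\mathcal D^*$ supported on these pairs. It is therefore a vertex, and it equals $Y_{s_0}^\sigma$ for some $\sigma$. Call a node *active* if it can be reached from $s_0$ under $\sigma$.

Let $s$ be active. By nonnegativity, $Y^\sigma_s$ and $y_{\sigma(s)}$ are supported on the same set of pairs, so we regard them as functions on $\mathcal T$. In particular $Z_s\subseteq Z_{\sigma(s)}\subseteq\mathcal T$, and (G3) applies. Put $\phi_s=Y^\sigma_s/\xi$. At every position outside $Z_s$, the value of $\phi_s$ is the mean of its values at the predecessors.

Let $\lambda_s(t)$ be the mean of $\phi_s$ over the junctions of round $t$. Call round $t$ *quiet for $s$* if it misses $Z_s$. In that case $\phi_s$ equals $\lambda_s(t)=\lambda_s(t-1)$ at all its junctions. If round $t-1$ is quiet too, then $\phi_s$ is constant on all of round $t$.

Let $t\ne t'$ be quiet for $s$. Walk backward at random from a uniform junction of round $t$ to the junctions of round $t'$. The walk visits any given junction with probability at most $1/W$. By (G3), it meets $Z_s$ with probability at most $6\nu/W\le1/3$. Stopping it at $Z_s$ gives

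$$\lambda_s(t)-\min\phi_s\ \ge\ \tfrac23\big(\lambda_s(t')-\min\phi_s\big).$$

Let $\Theta\ge0$ be the maximum of $\lambda_s(t)-\phi_s(x)$ over active $s$, quiet $t$ and $x\in\mathcal T$. The last inequality implies that

$$|\lambda_s(t)-\lambda_s(t')|\le\Theta/3\quad\text{for active $s$ and quiet $t,t'$.}\tag{6.3}$$

We have $\Theta>0$. Otherwise each active $s$ has a single value $\lambda_s$ at its quiet rounds. Evaluating (6.1) at a round that misses $Z_{\sigma(s)}$ gives $\lambda_s=\sum_{s'}p_{\sigma(s)}(s')\lambda_{s'}$. The weights sum to less than one, so all $\lambda_s$ vanish. But $\phi_{s_0}$ is a positive constant.

Let the maximum $\Theta$ be attained at the node $s^*$ and the position $v$. Let $V$ be the union of the round of $v$ and the preceding round. By (6.3), at rounds $t$ that are quiet for the node concerned,

$$\lambda_{s^*}(t)-\phi_{s^*}(v)\ge\tfrac23\Theta,\qquad \lambda_s(t)-\phi_s(v)\le\tfrac13\Theta\ \text{ if }Z_s\cap V=\emptyset.\tag{6.4}$$

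**Step 4. One rule for each window.** Put $H=\lfloor\ell/(3B+6)\rfloor$. Some $2H+2$ consecutive rounds miss $Z_{s^*}\cup V$. Number them $0,\dots,2H+1$. For $1\le i\le H$, *window $i$* consists of rounds $2i-1$ and $2i$. Put

$$\psi_i(s)=\lambda_s(2i)-\phi_s(v).$$

Fix an order on the rules. Order couples (rule, real number) by the number, breaking ties by the rule. Let $\chi_i=(\sigma(s_i),\psi_i(s_i))$ be the largest couple $(\sigma(s),\psi_i(s))$ among the active nodes $s$ for which $Z_s$ misses window $i$. These couples have three properties.

(i) *$Z_{s_i}$ meets $V$.* The node $s^*$ competes, so $\psi_i(s_i)\ge2\Theta/3$. Now apply (6.4).

(ii) *$Z_{\sigma(s_i)}$ meets window $i$.* Otherwise the rule has no output in the window, and all nodes that it feeds also compete. Its output at $v$ is nonnegative, so (6.1) gives the contradiction

$$\psi_i(s_i)\le\sum_sp_{\sigma(s_i)}(s)\psi_i(s)<\psi_i(s_i).$$

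(iii) *$\psi_i(s)=\sum_xb_s(x)f(x)$ for a function $f$ with values in $\{0,-1,-W,-W^2\}$.* Let $J$ be the set of junctions of round $2i$, and let $P$ be the forward jump matrix on $\mathcal T$. Define $-\xi(v)f(x)$ to be the probability that the chain started at $x$ visits $v$ before $J$, time zero included. This probability is $0$, $1$, $1/W$ or (if $v$ is on a track) $1/W^2$, which gives the stated values. Since $v$ is not in round $2i$ or $2i+1$, we have $f-Pf=\mathbf 1_J-\delta_v/\xi(v)$. Thus $\langle b_s,f\rangle=\langle Y^\sigma_s,f-Pf\rangle=\psi_i(s)$.

Let $\mathcal C$ be the set of all couples $(r,\psi)$ such that $r$ is small, $Z_r$ meets $V$, and $\psi=\sum_xb_{s(r)}(x)f(x)$ for some $f$ with values in $\{0,-1,-W,-W^2\}$. This set depends on the labelling only through the states in $V$. It contains every $\chi_i$. By (G2),

$$|\mathcal C|\le4^B|V|\Delta^{2\nu-2}=O(\Delta^{2\nu-2}).$$

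**Step 5. A short description of the labelling.** By (ii), there is a set $I$ of at least $H/2$ windows such that one of the following holds.

- For all $i\in I$, the set $Z_{\sigma(s_i)}$ meets round $2i-1$. We then scan the windows downward.
- For all $i\in I$, the set $Z_{\sigma(s_i)}$ meets round $2i$. We then scan them upward.

Write $\mathbf u_t$ for the words at the junctions of round $t$. In a downward scan, step $i$ describes $\mathbf u_{2i-2}$ and $\mathbf u_{2i-1}$. In an upward scan, it describes $\mathbf u_{2i-1}$ and $\mathbf u_{2i}$. In both cases, for $i\in I$, the round met by $Z_{\sigma(s_i)}$ depends only on the words described at step $i$.

First record the location of the windows, the round of $v$, the direction, and $I$. Then write out all words that the scan will not describe. This determines $V$, and hence $\mathcal C$.

During the scan we maintain a list, initially equal to $\mathcal C$. Step $i$ is as follows.

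1. If $i\notin I$, write out the words of this step.
2. If $i\in I$, record the number $n_i$ of listed couples larger than $\chi_i$, and remove those couples. Name an element of $Z_{\sigma(s_i)}$ in the relevant round, and its position, in one of $O(1)$ ways. This determines $\nu$ letters. Write out the other letters of this step.
3. The states in window $i$ are now known. Restore every removed couple $(r,\psi)$ for which $Z_{s(r)}$ meets window $i$.

For $n_i$ to identify $\chi_i$, the couple $\chi_i$ must be on the list at step $i$. Suppose that it was removed at an earlier step $i'$ and has not been restored since. Then $Z_{s_i}$ misses every window from $i'$ to $i$, inclusive. Hence $\psi_{i'}(s_i)=\psi_i(s_i)$, and $\chi_i$ competed in the definition of $\chi_{i'}$. It therefore was not larger than $\chi_{i'}$, contrary to its removal. So the description determines the labelling.

The windows are disjoint sets of states, by (G1). Each couple is therefore restored at most $B$ times, and

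$$\sum_{i\in I}n_i\le(B+1)|\mathcal C|=O(\Delta^{2\nu-2}).$$

Since $|I|\ge H/2=\Omega(\Delta^{\nu-1})$, the number of possible sequences $(n_i)$ is at most

$$\binom{O(\Delta^{2\nu-2})+|I|}{|I|}\le O(\Delta^{\nu-1})^{|I|}.$$

Each step in $I$ saves $\nu$ letters, that is, a factor $\Delta^\nu$. The fraction of good labellings is consequently at most

$$\ell^2\,2^{H+1}\,O(1/\Delta)^{H/2}.$$

As $H=\Omega(\ell)$, this is less than $2^{-\ell}$ for large $\Delta$, contradicting (6.2). ∎

### 6.2. Proof of Theorem 3.1

Let $\Delta$ be a power of two. In Example 4.2, replace each $W$-way chance move and each $\Delta$-way choice by a complete binary tree, with total rate one at every pair. The new model is communicating and has $O(\Delta^{\nu+1})$ states. It has at most two actions per state and two successors per action.

Let $\mathcal D$ be its polytope of invariant probability measures. The states form cyclic layers, and every point of $\mathcal D$ gives the same mass to each layer. Read off the mass at each junction and the flux into each leaf of the choice trees. After multiplication by a constant, this maps $\mathcal D$ linearly onto $\mathcal D^*$.

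(a) Dividing (2.1) by $n$ shows that accumulation points of $\mathcal D(\mathcal M_n)$ lie in $\mathcal D$. A strictly positive $\eta\in\mathcal D$ defines a stationary policy with an irreducible chain, and the occupation measures of this policy tend to $\eta$. Such points are dense in $\mathcal D$ because the model is communicating. Thus $\mathcal D(\mathcal M_n)\to\mathcal D$.

By Proposition 4.3, every limit model has more than $\Delta^{3\nu-3}$ pairs. Choose $\nu$ with $3(\nu-1)/(\nu+1)>3-\varepsilon$. Then choose the largest power of two $\Delta$ that gives at most $N$ states. This proves (a).

(b) Take the indicators of the pairs as constraint costs. The limiting set of feasible levels is $\mathcal D+\mathbb R_+^K$. Let a model $\mathcal M'$ have this set of feasible levels. Its costs define a linear map $\Lambda$ with

$$\Lambda\mathcal D(\mathcal M')+\mathbb R_+^K=\mathcal D+\mathbb R_+^K.$$

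All points of $\mathcal D$ have coordinate sum one. Hence the face of $\mathcal D(\mathcal M')$ that minimizes $\langle\mathbf 1,\Lambda\eta\rangle$ is mapped onto $\mathcal D$. This face is the occupation polytope of the submodel that keeps only the minimizing actions in the corresponding optimality equation. That submodel is a limit model, and (a) applies. ∎

### 6.3. Proof of Theorem 3.2

We use the clusters of Section 5.2. Regard each pair $e$ as a *terminal*, which rule $r$ feeds with weight $y_r(e)$.

A *guide* for a network is a finite acyclic digraph whose vertices lie over nodes or terminals. It has a start vertex over $s_0$ and one vertex over each terminal. An arc from a vertex over $s$ to a vertex over $s'$ is labelled by a rule of $s$ that feeds $s'$ with positive weight. A flow *supports* a path if it is positive on all labels of the path.

Let $N_U$ be the number of states in a cluster $U$. Let $m_U$ be the number of its pairs plus the number of transitions from those pairs. By induction we construct a network $\mathcal N_U$, with all $y_r\ge0$, and a guide $\mathcal G_U$ such that:

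- (P1) A flow with zero source or zero output is zero.
- (P2) The outputs of flows lie in $C_U$.
- (P3) Each $x\in C_U$ is the output of a flow that supports a guide path from the start to every $e$ with $x_e>0$.
- (P4) The network has at most $6N_U^2m_U-3m_U$ rules, and the guide has at most $3N_U^2m_U-2m_U$ arcs.

For a singleton, use one node, with one rule of output $\delta_e$ and one guide arc for each pair $e$.

Now let $U$ have children $U_1,\dots,U_h$, ordered so that $N_1\ge\dots\ge N_h$. Put $R_j=\sum_{k>j}N_k$, and let $\tau_k$ be the coefficient vector of $\sum_l\Phi_{kl}$. Write $x^k$ for the restriction of $x$ to $U_k$.

**Step 1. Blocks.** For each $j$, the block $\mathcal B_j$ consists of a copy of $\mathcal N_j$, whose start is the start of the block, and a copy of $\mathcal N_k^{\tau_k}$ with start $o_k$ for each $k>j$.

Turn each terminal $e$ of the copy for $U_k$, $k\ge j$, into a node $[e]$. If $\Phi_{kl}(\delta_e)>0$ for some $l<j$, this node has no rule. Otherwise it has one rule, which has output $\delta_e$ and feeds $o_l$ with weight $\Phi_{kl}(\delta_e)$ for each $l>j$.

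By Lemma 5.1, a flow of $\mathcal B_j$ amounts to flows of the networks $\mathcal N_k$, $k\ge j$, whose outputs satisfy (5.2) for every index other than $j$. Here $x^l=0$ for $l<j$. The equation for $j$ follows by summation. So the outputs of $\mathcal B_j$ are the elements of $C_U$ that vanish on $U_1,\dots,U_{j-1}$. However, $\mathcal B_j$ need not be bounded.

**Step 2. Counters.** We build an acyclic graph $\mathcal H_j$ over $\mathcal B_j$. For each $k>j$ and each multiple $\rho$ of $N_k$ in $(0,R_j]$, take a copy of $\mathcal G_k$. Precede it by a vertex $(k,\rho)$ over $o_k$ and one arc.

If $[e]$ has a rule, draw the following arcs from the vertex of this copy that lies over $[e]$:

- an arc to the terminal $e$;
- for each $l>j$ with $\Phi_{kl}(\delta_e)>0$, an arc to $(l,\rho')$, where $\rho'$ is the largest multiple of $N_l$ strictly below $\rho$, provided that $\rho'>0$.

Write $(k,\top)$ for the vertex $(k,\rho)$ with the largest counter. Along distinct indices $k_1,\dots,k_t>j$, starting from $(k_1,\top)$, the counters satisfy

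$$\rho_t>R_j-N_{k_1}-\dots-N_{k_t}\ge0.\tag{6.5}$$

So no simple path of children exhausts the counter.

**Step 3. Making the blocks bounded.** Fix $\theta\in(0,1)$, to be chosen below. Add the nonterminal vertices of $\mathcal H_j$ to $\mathcal B_j$ as new nodes, with the following rules.

- For an arc $g\to g'$ with nonterminal $g'$ and label $r$, give $g$ a copy of $r$ in which the weight on the node beneath $g'$ is moved to $g'$.
- For an arc from $g$ to a terminal $e$ of $U_k$, give $g$ a copy of the rule of $[e]$, but only if $\Phi_{kj}(\delta_e)>0$.

Replace the rule of $o_k$ by two rules. The first feeds $(k,\top)$ with weight $1$. The second feeds $(k,\top)$ with weight $\theta$ and performs the old rule scaled by $1-\theta$. Call the result $\mathcal B_j^\theta$. Merging each new node with the node beneath it sends flows of $\mathcal B_j^\theta$ to flows of $\mathcal B_j$, with the same source and output.

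Consider a flow of $\mathcal B_j^\theta$ with source zero. Nothing else feeds the copy of $\mathcal N_j$, so that copy carries no flow and $x^j=0$. By (5.2), $\Phi_{kj}(x)=0$ for all $k$.

Suppose that a new node had positive throughput. Following rules of positive flow through the acyclic graph $\mathcal H_j$, we would reach an output $e$ with $\Phi_{kj}(\delta_e)>0$, which is impossible. So the new nodes are idle, and hence so is every $o_k$. By (P1) for the children, the flow is zero.

Let $\mathcal N_U$ consist of all the blocks $\mathcal B_j^\theta$ and a new start. For each $j$ the start has a rule that feeds the start of $\mathcal B_j^\theta$ with weight one. Then (P2) holds and $\mathcal N_U$ is bounded. A positive source in block $j$ forces $x^j\neq0$, which completes (P1).

The guide $\mathcal G_U$ has, for each $j$, an arc from its start to a copy of $\mathcal G_j$. If $[e]$ has a rule, the vertex over $[e]$ in that copy has an arc to the terminal $e$. It also has an arc to $(l,\top)$ in a copy of $\mathcal H_j$ whenever $l>j$ and $\Phi_{jl}(\delta_e)>0$. All these vertices lie over old nodes, and arcs leaving vertices over $o_k$ are labelled by its second rule.

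**Step 4. Proof of (P3).** The property is preserved by sums and positive scalings. It therefore suffices to treat one generator $x$ of each of the finitely many extreme rays of $C_U$.

Consider the digraph on $J=\{k:x^k\ne0\}$ with an arc $k\to l$ whenever $\Phi_{kl}(x)>0$. It is balanced by (5.2). Each of its components defines an element of $C_U$, so by extremality it is connected, and hence strongly connected.

Let $j=\min J$. The flows given by (P3) for the children combine into a flow $z$ of $\mathcal B_j$ with output $x$. For each $k\in J\setminus\{j\}$, take a simple path of children from $k$ to $j$. By (6.5) and (P3) for the children, it yields a path in $\mathcal H_j$ that is supported by $z$. This path starts at $(k,\top)$ and ends at a terminal $e$ with $\Phi_{lj}(\delta_e)>0$ for some $l$.

Send an amount $\delta>0$ from $o_k$ to $(k,\top)$, and on along this path through the new nodes. Subtract the amounts used on copied rules from the corresponding original rules. For small $\delta$, every original rule that was positive stays positive. For small $\theta$, the resulting split at $o_k$ is a combination of its two rules, with a positive amount on the second. This gives a flow of $\mathcal N_U$ with output $x$. One value of $\theta$ serves for all the generators.

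Finally, simple paths of children from $j$ to each $k\in J$ give the required supported paths in $\mathcal G_U$, again by (6.5).

**Step 5. Proof of (P4).** Put $\Pi=\sum_{j<k}N_jN_k=\sum_jN_jR_j\ge1$. The ordering of the children gives

$$N_k^2+2\Pi\le N_U^2,\qquad (k-1)N_k^2\le\Pi,\qquad N_k\sum_{j<k}R_j\le\Pi .$$

A copy of $\mathcal G_k$, with its added arcs, has at most $3N_k^2m_k$ arcs. There are at most $R_j/N_k$ such copies in $\mathcal H_j$. So the graphs $\mathcal H_j$ have at most $3\Pi m_U$ arcs in total, and $\mathcal G_U$ has at most

$$3(N_U^2-2\Pi)m_U+3\Pi m_U\le3N_U^2m_U-2m_U$$

arcs.

Child $k$ occurs in $k$ blocks. Each occurrence, with the rules of its nodes $[e]$ and its entry rules, contributes at most $6N_k^2m_k$ rules. Also $kN_k^2\le N_U^2-\Pi$. Each arc of $\mathcal H_j$ adds at most one rule. The total is at most

$$6(N_U^2-\Pi)m_U+3\Pi m_U\le6N_U^2m_U-3m_U .$$

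This completes the induction.

**Step 6. The limit model.** Apply Lemma 5.1, with $\tau=\delta_\partial$, to the network of the largest cluster. The resulting network is bounded, by (P1) and Lemma 5.3. Its flows with source one have the output set $\{x\in C:x_\partial=1\}$. It has at most $6(N+1)^2\cdot4m\le96N^2m$ rules.

Multiply the outputs by $\bar\eta$ and drop the coordinate $\partial$. Lemmas 5.2(b) and 5.3 now give the limit model. The last assertion of the theorem is immediate. ∎

## 7. Conclusion

When the rates of finite constrained models are allowed to diverge, an exact limit model needs $m^{3-o(1)}$ state–action pairs in the worst case, and $O(m^3)$ pairs always suffice. The worst case already occurs in the vanishing discount limit of a communicating model with binary choices. Thus the linear-size reductions known under a common recurrent state cannot be extended to communicating models.

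The lower bound concerns exact representation, either of all costs through a linear map or of a number of constraints proportional to $N$. We have not determined the size needed for a fixed number of constraints.
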